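# Minimax-Optimal Sample Approximations of Chance Constraints under Wasserstein Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Parise and Bitar bounded the probability that a robust sample average approximation (SAA), built from drifting data, admits a decision that violates a chance constraint. We prove a distribution-free bound of the same kind for a wider family of approximations, in which samples may carry negative weight. At equal confidence, the new bound gives up polynomially less of the risk budget. If the distribution moves by at most $\Delta$ per period in Wasserstein distance, the robust SAA loses at least order $\Delta^{1/4}$ of that budget in the worst case, however it is tuned. So does every approximation that is monotone in the data. Under a bounded-density condition, which is not needed for feasibility, a multiscale approximation loses only order $(\Delta\ln^2(1/\Delta))^{1/3}$, and no method does better. More generally, we determine the optimal loss up to absolute constants for every nondecreasing subadditive variation budget, sample size and number of decisions.

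## I. Introduction

A chance constrained program asks for a decision that solves

$$\underset{x\in\mathcal X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \Pr\big(g(x,\boldsymbol\xi)\le0\big)\ge1-\epsilon. \tag{1}$$

The decision ranges over $\mathcal X\subset\mathbb R^n$, the random vector $\boldsymbol\xi$ takes values in $\Xi\subseteq\mathbb R^d$, each $g(x,\cdot)$ is measurable, and $\epsilon$ is the permitted risk.

When the law of $\boldsymbol\xi$ is unknown, the SAA method [2] and the scenario approach [3] replace it by independent samples from that law. Robust sampled constraints [4] and Wasserstein ambiguity sets [5], [6] allow for a mismatch between the sampling law and the true one. If the environment drifts, however, each sample has its own law. Scenario programs with time-varying laws are studied in [7]. Keehan, Anderson and Wiesemann [8] handle drift by centering a Wasserstein ball at a weighted empirical distribution.

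The closest work is that of Yan, Parise and Bitar [1]. They enforce each sampled constraint on a ball whose radius may grow with the age of the sample. Their main theorem bounds the probability that the resulting feasible set contains an infeasible decision. Since the empty set satisfies any such bound, two bounds should be compared by the sets they certify at equal confidence. We measure this by the *slack*, the amount $s$ such that all decisions of risk at most $\epsilon-s$ are retained.

*Summary of Contributions.* We extend the feasibility guarantee of [1] to approximations with signed sample contributions, under no additional assumptions (Theorem 3). A multiscale member of this family has slack $12s_*$, where $s_*$ solves an explicit scalar equation (Theorem 4). No method has slack $s_*/192$ (Theorem 5). Monotone methods, which include the robust SAA and the weighted Wasserstein balls of [8], cannot in general reach this order (Theorem 2). For a drift of $\Delta k^\beta$ over $k$ periods and a long enough history, the slack depends on small $\Delta$ as follows.

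| | any monotone method | this paper (optimal) |
|---|---|---|
| $0<\beta<1$ | $\Omega(\Delta^{1/(2+2\beta)})$ | $\Theta(\Delta^{1/(2+\beta)})$ |
| $\beta=1$ | $\Omega(\Delta^{1/4})$ | $\Theta(\Delta^{1/3}\ln^{2/3}(1/\Delta))$ |

Several ingredients are borrowed. Distances to the unsafe set underlie the reformulations in [5], [6]. Telescoping sums with a separate sample size at each level come from multilevel Monte Carlo [9]. Our product statistic is of the betting type [10]. Matching an affine estimator with a testing lower bound follows the general theory of linear functionals [11], [12]. Cube-root rates are classical for drift in total variation [13], but that metric controls the probability of every event, whereas the Wasserstein metric does not.

*Organization.* Section II recalls the model and main theorem of [1] and proves the barrier for monotone methods. Section III develops the new approximation and proves its optimality. Section IV concludes.

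*Notation.* We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. Samples are set in boldface. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Relative entropy is denoted by $\mathrm{KL}$, and by $\mathrm{kl}(p,q)$ for Bernoulli laws. It is additive over independent samples and at most the $\chi^2$ divergence. By data processing, every event $E$ satisfies

$$\mathrm{KL}(P\|P')\ \ge\ P(E)\ln\frac1{P'(E)}-\ln2. \tag{2}$$

## II. Monotone Approximations in Nonstationary Environments

### A. Data-Generation Model

We use the model of [1], with samples indexed by age. The set $\Xi$ is Polish, and $d_{\rm W}$ is the 1-Wasserstein distance induced by a norm $\|\cdot\|$. The observations $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N$ are independent, and $\boldsymbol\zeta_k\sim\mathbb Q_k$ was drawn $k$ periods ago. The chance constraint concerns the unobserved $\boldsymbol\zeta_0\sim\mathbb Q_0$. An environment $(\mathbb Q_0,\dots,\mathbb Q_N)$ is *admissible* if

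$$d_{\rm W}(\mathbb Q_k,\mathbb Q_l)\le\rho(|k-l|)\quad\text{for all }k,l. \tag{3}$$

The *variation budget* $\rho$ is known, and $\rho(0)=0$. We take $\rho$ to be nondecreasing and subadditive, although Theorems 1 and 3 need neither property. Set

$$v(x):=\Pr\big(g(x,\boldsymbol\zeta_0)>0\big),\qquad \mathcal X_a:=\{x\in\mathcal X\mid v(x)\le a\}.$$

The distance from $u$ to the unsafe set of $x$ is

$$\tau_x(u):=\inf\{\|u-u'\|\mid u'\in\Xi,\ g(x,u')>0\}\in[0,\infty].$$

Mass lying just outside the unsafe set can cross into it at almost no transport cost. A small slack therefore requires a limit on such mass.

**Assumption 1.** There is $M>0$ such that $\Pr(\tau_x(\boldsymbol\zeta_0)\le r)\le v(x)+Mr$ for all $x\in\mathcal X$ and $r>0$.

This holds, for example, if $\Xi$ is Euclidean space, $g$ is affine in $u$, and all one-dimensional projections of $\mathbb Q_0$ have densities at most $M$. None of our feasibility guarantees uses it.

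**Definition 1.** A data-dependent set $\widehat{\mathcal X}\subseteq\mathcal X$ has *slack $s$ at confidence $1-\delta$* if

$$\Pr\big(\mathcal X_{\epsilon-s}\subseteq\widehat{\mathcal X}\subseteq\mathcal X_\epsilon\big)\ge1-\delta$$

in every admissible environment that satisfies Assumption 1 with the given $M$.

On this event, any minimizer of $f$ over $\widehat{\mathcal X}$ is feasible for (1), and its cost is at most the optimal cost at risk level $\epsilon-s$.

### B. Robust Sample Average Approximation

Fix radii $r_k>0$ and a level $\alpha\in[0,1]$. The $k$-th robust constraint requires $g(x,u)\le0$ for all $u\in\Xi$ with $\|u-\boldsymbol\zeta_k\|\le r_k$. The robust SAA $\widehat{\mathcal X}^r_\alpha$ consists of the decisions that violate at most $\alpha N$ of these constraints.

**Theorem 1** ([1, Theorem 4]). *If $\mathcal X$ is finite, then*

$$\Pr\big(\widehat{\mathcal X}^r_\alpha\nsubseteq\mathcal X_\epsilon\big)\le|\mathcal X|\,\Psi(\alpha N;p_1,\dots,p_N),\qquad p_k=\Big(\epsilon-\frac{\rho(k)}{r_k}\Big)_+,$$

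*where $\Psi$ is the distribution function of a sum of independent Bernoulli variables with means $p_1,\dots,p_N$.*

### C. A Barrier for Monotone Methods

Consider the scalar problem $\Xi=\mathbb R$, $g(x,u)=u-x$, $\mathcal X=\{0\}$. Call a possibly randomized method *monotone* if its probability of accepting $x=0$, given the data, is nonincreasing in each observation.

The robust SAA is monotone, because its $k$-th constraint is violated exactly when $\boldsymbol\zeta_k+r_k>0$. It remains monotone if samples are dropped or given nonnegative weights, or if the sets from several tunings are united. Imposing the chance constraint over a Wasserstein ball around a weighted empirical distribution, with fixed weights and radius, is also monotone. Indeed, when an atom moves to the right, the mass transported from it can be moved along at the same cost.

**Theorem 2.** *Let $\epsilon\le1/4$, $0<s\le\epsilon/2$ and $\Lambda\ge\ln16$. Suppose that, in all admissible environments satisfying Assumption 1, a monotone method accepts $x=0$ with probability at most $e^{-\Lambda}$ if $v(0)>\epsilon$, and at least $3/4$ if $v(0)\le\epsilon-s$. Then*

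$$N\ge\frac{\epsilon\Lambda}{16s^2}\qquad\text{and}\qquad M\rho\Big(\Big\lceil\frac{\epsilon\Lambda}{16s^2}\Big\rceil\Big)<6s^2.$$

*In particular, if $\rho(k)=\Delta k^\beta$ with $0<\beta\le1$, then*

$$s\ge\tfrac14\big(M\Delta(\epsilon\Lambda)^\beta\big)^{1/(2+2\beta)}. \tag{4}$$

*Proof.* Define three laws by their masses at the points $(s/M,\,-2s/M,\,-1/M)$:

$$Q=(\epsilon-s,\ 2s,\ 1-\epsilon-s),\quad P=(\epsilon+s,\ 0,\ 1-\epsilon-s),\quad P'=(\epsilon+s,\ 2s,\ 1-\epsilon-3s).$$

Both $P$ and $Q$ satisfy Assumption 1, and $d_{\rm W}(P,Q)\le6s^2/M$. In the stationary environment $Q$, the method accepts with probability at least $3/4$.

Next let $\mathbb Q_k=(1-t_k)P+t_kQ$, where $t_k=\min\{1,M\rho(k)/(6s^2)\}$. Then

$$d_{\rm W}(\mathbb Q_k,\mathbb Q_l)\le|\rho(k)-\rho(l)|\le\rho(|k-l|).$$

This environment is admissible and has $v(0)=\epsilon+s$, so the method accepts with probability at most $e^{-\Lambda}$.

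Let $m$ be the number of $k\in[N]$ with $M\rho(k)<6s^2$. For $k>m$ we have $\mathbb Q_k=Q$. For $k\le m$, replace $\mathbb Q_k$ by the stochastically larger law $P'$. By monotonicity, the acceptance probability remains at most $e^{-\Lambda}$. Hence (2) gives

$$m\,\mathrm{KL}(Q\|P')\ge\tfrac34\Lambda-\ln2\ge\Lambda/2.$$

On the other hand, the $\chi^2$ bound gives

$$\mathrm{KL}(Q\|P')\le\frac{4s^2}{\epsilon+s}+\frac{4s^2}{1-\epsilon-3s}\le\frac{8s^2}{\epsilon}.$$

Thus $m\ge\epsilon\Lambda/(16s^2)$, which proves the first two claims. Inequality (4) follows because $6\cdot16^\beta\le4^{2+2\beta}$. ∎

The barrier belongs to the method itself, so no sharper analysis of the robust SAA can remove it. Any tuning that makes the bound in Theorem 1 at most $\delta/2$ meets the first hypothesis with $\Lambda=\ln(2|\mathcal X|/\delta)$.

## III. Multiscale Sample Average Approximation in Nonstationary Environments

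The mass in a wide neighborhood of the unsafe set changes slowly, so it can be estimated from a long history. The mass in a thin safe layer next to that set can change quickly, but it is small, so a short history estimates it with little variance. We subtract the second estimate from the first and repeat this at every scale. The resulting method is not monotone: a recent sample that is barely safe counts as evidence that nearby mass has not yet crossed.

### A. Approximations with Signed Profiles

A *profile* is a function $\phi:[0,\infty]\to\mathbb R$ that is Lipschitz on $[0,\infty)$ and vanishes for all large arguments. The basic example is the ramp $R_r(t):=(1-t/r)_+$.

**Lemma 1.** *If $\phi$ is an $\ell$-Lipschitz profile, then for all $x\in\mathcal X$ and $k\in[N]$,*

$$\big|\mathbb E\phi(\tau_x(\boldsymbol\zeta_k))-\mathbb E\phi(\tau_x(\boldsymbol\zeta_0))\big|\le\ell\rho(k).$$

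*Proof.* If the unsafe set is empty, both expectations vanish. Otherwise $\tau_x$ is 1-Lipschitz, so under any coupling the difference is at most $\ell\,\mathbb E\|\boldsymbol\zeta_k-\boldsymbol\zeta_0\|$. Take the infimum over couplings and use (3). ∎

Let $\phi_1,\dots,\phi_N$ be profiles with values below $1$ and Lipschitz constants $\ell_1,\dots,\ell_N$. They may take negative values. We require only that

$$\sum_{k=1}^N\phi_k(t)\ge0\ \text{ for all }t,\qquad\lambda:=\sum_{k=1}^N\phi_k(0)>0. \tag{5}$$

For $\alpha\in\mathbb R$, define

$$\widehat v^{\,\phi}(x):=-\frac1\lambda\sum_{k=1}^N\ln\big(1-\phi_k(\tau_x(\boldsymbol\zeta_k))\big),\qquad \widehat{\mathcal X}^\phi_\alpha:=\{x\in\mathcal X\mid\widehat v^{\,\phi}(x)\le\alpha\}.$$

### B. Finite $\mathcal X$

We begin with the probability of infeasibility.

**Theorem 3.** *Let $\mathcal X$ be finite, let (5) hold, and set $\theta:=\lambda^{-1}\sum_k\ell_k\rho(k)$. In every admissible environment,*

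$$\Pr\big(\widehat{\mathcal X}^\phi_\alpha\nsubseteq\mathcal X_\epsilon\big)\le|\mathcal X|\,e^{\lambda\alpha}\Big(1-\frac{\lambda(\epsilon-\theta)}N\Big)^N\le|\mathcal X|\,e^{-\lambda(\epsilon-\alpha-\theta)}. \tag{6}$$

*Proof.* Fix $x$ with $v(x)>\epsilon$, and let $\mu_k=\mathbb E\phi_k(\tau_x(\boldsymbol\zeta_0))$. Since $\tau_x$ vanishes on the unsafe set, (5) gives $\sum_k\mu_k\ge\lambda v(x)>\lambda\epsilon$. Independence, Lemma 1 and the arithmetic–geometric mean inequality yield

$$\mathbb E\,e^{-\lambda\widehat v^{\,\phi}(x)}\le\prod_{k=1}^N\big(1-\mu_k+\ell_k\rho(k)\big)\le\Big(1-\frac{\lambda(\epsilon-\theta)}N\Big)^N.$$

By Markov's inequality, $\Pr(\widehat v^{\,\phi}(x)\le\alpha)$ is at most $e^{\lambda\alpha}$ times the right side. Summing over infeasible $x$ proves (6). ∎

**Remark 1** (Recovering the Guarantee of [1]). Take the radii $r_k=\rho(k)/\theta>0$ suggested in [1], and let $0<\alpha_0<p:=\epsilon-\theta$. Set

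$$\phi_k=cR_{r_k},\qquad c=\frac{p-\alpha_0}{p(1-\alpha_0)},\qquad\alpha=-\frac{\alpha_0}{c}\ln(1-c).$$

A satisfied robust constraint has $\tau_x(\boldsymbol\zeta_k)\ge r_k$, so $\widehat{\mathcal X}^\phi_\alpha\supseteq\widehat{\mathcal X}^r_{\alpha_0}$. For this larger set, the first bound in (6) equals $|\mathcal X|e^{-N\,\mathrm{kl}(\alpha_0,p)}$. This is the exact exponential rate of Theorem 1, and it implies [1, Corollary 1] by Pinsker's inequality.

The Poisson binomial bound itself also holds for a larger set. Multiply arbitrary radii $r_k$ by independent uniform variables on $[0,1]$. An infeasible $x$ then violates the robust constraints independently, with probabilities at least $\mathbb ER_{r_k}(\tau_x(\boldsymbol\zeta_k))\ge p_k$ by Lemma 1. A union bound gives Theorem 1 for these smaller radii.

We now make use of negative values. Choose radii $r_0>\dots>r_J>0$, which from here on are indexed by scale, and windows $N_0,\dots,N_J\in[N]$. Put

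$$\psi_0:=R_{r_0},\qquad\psi_j:=R_{r_{j-1}}-R_{r_j}\quad(1\le j\le J).$$

Each $\psi_j$ is nonnegative and $(1/r_j)$-Lipschitz. Also $\psi_0\le1$ and $\sum_{j\ge1}\psi_j\le1$. For $0<\lambda<N_0$, the *multiscale SAA* uses the profiles

$$\phi_k:=\lambda\Big(\frac{\mathbb 1\{k\le N_0\}}{N_0}\,\psi_0-\sum_{j=1}^J\frac{\mathbb 1\{k\le N_j\}}{N_j}\,\psi_j\Big). \tag{7}$$

Their sum telescopes to $\lambda R_{r_J}$, so (5) holds. Moreover,

$$\theta\le\bar\theta:=\sum_{j=0}^J\frac{\rho(N_j)}{r_j}. \tag{8}$$

To tune the method, let $\epsilon,\delta\in(0,1/4]$ and let $K\ge\max\{2,|\mathcal X|\}$ be an integer. Set

$$\Lambda:=\ln(2K/\delta)\ge\ln16,\qquad w_j:=2^{-j}\epsilon,\qquad r_j:=w_j/M.$$

For $s>0$ and $j\ge0$, define

$$b_j(s):=\min\Big\{w_j,\ \min_{m\in[N]}\Big(\frac{\rho(m)}{r_j}+\frac{\Lambda w_j}{ms}\Big)\Big\}. \tag{9}$$

The inner minimum balances drift against sampling error at scale $j$. The alternative $w_j$ is the cost of ignoring that scale.

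**Definition 2.** The *critical slack* $s_*$ is the positive solution of $s=\sum_{j\ge0}b_j(s)$.

The right side is positive, continuous, nonincreasing and at most $2\epsilon$, so $s_*$ exists and is unique. If $s_*\ge\epsilon$, the empty set already has slack $12s_*$. The remaining case is our main result.

**Theorem 4.** *Suppose $s_*<\epsilon$. Let $J$ be the largest $j$ with $w_j>s_*$, and let $N_j$ attain the inner minimum in (9) at $s=s_*$. Use the profiles (7) with $\lambda=\Lambda/(4s_*)$, and take $\alpha=\epsilon-5s_*$. In every admissible environment,*

$$\Pr\big(\widehat{\mathcal X}^\phi_\alpha\nsubseteq\mathcal X_\epsilon\big)\le\delta/2.$$

*If Assumption 1 also holds, then*

$$\Pr\big(\mathcal X_{\epsilon-12s_*}\nsubseteq\widehat{\mathcal X}^\phi_\alpha\big)\le\delta/2.$$

*The multiscale SAA therefore has slack $12s_*$ at confidence $1-\delta$.*

*Proof.* For $j\le J$ we have $b_j(s_*)\le s_*<w_j$. Hence

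$$b_j(s_*)=\frac{\rho(N_j)}{r_j}+\frac{4\lambda w_j}{N_j}<w_j.$$

Writing $V:=\sum_{j=0}^J4\lambda w_j/N_j$, we obtain

$$\lambda/N_j<1/4\quad(0\le j\le J),\qquad\bar\theta+V\le s_*. \tag{10}$$

By (8) and (10), $\lambda(\epsilon-\alpha-\theta)\ge4\lambda s_*=\Lambda$. Theorem 3 gives the first claim, since $Ke^{-\Lambda}=\delta/2$.

For the second claim, fix $x$ with $v:=v(x)\le\epsilon-12s_*$. Abbreviate $\mathbb E_k\psi:=\mathbb E\psi(\tau_x(\boldsymbol\zeta_k))$. By Assumption 1,

$$v\le\mathbb E_0R_r=\frac1r\int_0^r\Pr\big(\tau_x(\boldsymbol\zeta_0)\le t\big)\,dt\le v+\frac{Mr}2.$$

Since $v\le w_0$ and $w_J/2\le s_*$, it follows that

$$\mathbb E_0R_{r_J}\le v+s_*,\qquad\mathbb E_0\psi_j\le\tfrac32w_j\quad(0\le j\le J). \tag{11}$$

By (10), each $\phi_k$ is a difference of two terms with values in $[0,1/4]$. Therefore

$$\frac1{1-\phi_k}=1+\phi_k+\frac{\phi_k^2}{1-\phi_k}\le1+\phi_k+\tfrac43\phi_k^2. \tag{12}$$

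The square of this difference is at most the sum of the two squares. Using $\psi_0\le1$, and Cauchy–Schwarz with $\sum_{j\ge1}\psi_j\le1$, we get

$$\phi_k^2\le\lambda^2\sum_{j=0}^J\frac{\mathbb 1\{k\le N_j\}}{N_j^2}\,\psi_j.$$

Lemma 1, (10) and (11) now give

$$\sum_k\mathbb E_k\phi_k\le\lambda\big(\mathbb E_0R_{r_J}+\bar\theta\big)\le\lambda(v+2s_*),$$

$$\frac43\sum_k\mathbb E_k\phi_k^2\le\frac43\lambda\sum_{j=0}^J\frac{\lambda}{N_j}\Big(\frac32w_j+\frac{\rho(N_j)}{r_j}\Big)\le\lambda\Big(\frac V2+\frac{\bar\theta}3\Big)\le\frac{\lambda s_*}2.$$

By independence, (12) and $1+a\le e^a$,

$$\mathbb E\,e^{\lambda\widehat v^{\,\phi}(x)}=\prod_k\mathbb E_k\frac1{1-\phi_k}\le e^{\lambda(v+5s_*/2)}.$$

Since $\alpha-v-5s_*/2\ge4s_*$, Markov's inequality gives $\Pr(\widehat v^{\,\phi}(x)>\alpha)\le e^{-\Lambda}$. A union bound over $x$ completes the proof. ∎

For power-law budgets, the critical slack has a closed form up to constants.

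**Corollary 1.** *Let $\rho(k)=\Delta k^\beta$ with $\Delta>0$ and $0<\beta\le1$, and set $\sigma:=(M\Delta\Lambda^\beta)^{1/(2+\beta)}$. If $\sigma\le\epsilon$ and $N\ge\Lambda/\epsilon$, then, with constants depending only on $\beta$,*

$$s_*\asymp\sqrt{\frac{\epsilon\Lambda}N}+\begin{cases}\sigma,&\beta<1,\\ \sigma\ln^{2/3}(e\epsilon/\sigma),&\beta=1.\end{cases} \tag{13}$$

*Proof.* For $0<s\le\epsilon$, put

$$q=\frac\Lambda s\ge1,\qquad z=\sqrt{M\Delta q^\beta},\qquad\nu=\frac{1-\beta}{1+\beta},\qquad a_j=\min\{w_j,\ z(z/w_j)^\nu\}.$$

The inner expression in (9) is $A+B$, with $A=M\Delta m^\beta/w_j$ and $B=qw_j/m$. We claim that

$$\max\big\{a_j,\ w_j\min\{1,q/N\}\big\}\le b_j(s)\le3a_j+w_j\min\{1,q/N\}.$$

The lower bound follows from $B\ge qw_j/N$ and

$$A+B\ge A^{1/(1+\beta)}B^{\beta/(1+\beta)}=z(z/w_j)^\nu.$$

The upper bound is immediate if $w_j\le z$ or $q\ge N$. Otherwise take $m=\min\{N,\lceil q(w_j/z)^{1+\nu}\rceil\}$, for which $A\le2a_j$ and $B\le a_j+qw_j/N$.

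Thus $F(s):=\sum_jb_j(s)\asymp F_1(s)+F_2(s)$, where $F_1(s)=\epsilon\min\{1,q/N\}$ and $F_2(s)=\sum_ja_j$ are nonincreasing in $s$. If $z\le\epsilon$, the terms of $F_2$ with $w_j\le z$ sum to a number in $[z,2z]$. The remaining terms sum to at most $z/(1-2^{-\nu})$ if $\beta<1$, and to $z\lceil\log_2(\epsilon/z)\rceil$ if $\beta=1$.

Let $s_1$ and $s_2$ be the two summands in (13). Both are at most $\epsilon$, and $F_1(s_1)=s_1$. At $s=s_2$, we have $z=\sigma$ if $\beta<1$, and $z=\sigma\ln^{-1/3}(e\epsilon/\sigma)$ if $\beta=1$. In both cases $F_2(s_2)\asymp s_2$. Hence $s_0=\max\{s_1,s_2\}$ satisfies $F(s_0)\asymp s_0$. Since $F$ is nonincreasing, its fixed point lies between $s_0$ and $F(s_0)$. ∎

**Remark 2** (Comparison to [1] and [8]). The lower bound (4) equals $\frac14\sigma(\epsilon/\sigma)^{\beta/(2+2\beta)}$. Its ratio to the drift term in (13) grows polynomially as $\Delta\to0$. Equivalently, for $\beta=1$, a monotone method can reach slack $s$ only if $\Delta$ is at most of order $s^4/(M\epsilon\Lambda)$. The multiscale SAA reaches it with order $\epsilon\Lambda/s^2$ samples for $\Delta$ up to order

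$$\frac{s^3}{M\Lambda\ln^2(e\epsilon/s)}.$$

Our constants are not optimized, so the robust SAA may be better when $\epsilon/s$ is moderate. One can always take the union of the two sets and add their probabilities of infeasibility.

**Remark 3** (Unknown $M$). Feasibility does not require the value of $M$ to be correct. One may therefore apply Theorem 4 with $M=2^i$ and $\delta_i=\delta/(4+4i^2)$ for every integer $i$, and take the union of the sets. Since $\sum_i\delta_i<\delta$, both guarantees persist. In the slack, $M$ is rounded up to a power of two, $2^i$, and $\Lambda$ increases by $\ln(4+4i^2)$.

**Remark 4** (Dependent Data). Theorems 3 and 4 use independence only to multiply deterministic bounds on expectations. By successive conditioning, they remain valid whenever the conditional law of $\boldsymbol\zeta_k$ given the older samples is almost surely within distance $\rho(k)$ of the fixed target $\mathbb Q_0$.

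### C. Optimality

The next result applies to all methods, including randomized ones. It also covers methods that rely on Assumption 1 for feasibility.

**Theorem 5.** *Let $\epsilon,\delta\in(0,1/4]$, $K\ge2$, $N\ge1$ and $M>0$. Let $\Xi=\mathbb R^K$ with the Euclidean norm, let $\mathcal X=\{e_1,\dots,e_K\}$ be the standard basis, and let $g(x,u)=x^\top u$. No method has slack $s_*/192$ at confidence $1-\delta$.*

*Proof.* We build $K$ environments, each with a different unique feasible decision, and show that the data cannot reliably distinguish them. Write $b_j=b_j(s_*)$, so that $\sum_jb_j=s_*$.

*Step 1: Selecting scales.* Let

$$S:=\{j\ge0\mid b_l\le2^{(l-j)/2}b_j\text{ for all }l\ge j\}.$$

For any $j$, the sequence $2^{-l/2}b_l$, $l\ge j$, tends to zero and so has a maximizer $l$. This index lies in $S$ and satisfies $b_j\le2^{-(l-j)/2}b_l$. Since $\sum_{i\ge0}2^{-i/2}<4$, we get $s_*\le4\sum_{l\in S}b_l$.

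Set $h_j=b_j/24$ for $j\in S$, and $h_j=0$ otherwise. Put $h=\sum_jh_j$ and $C_j=3\sum_{l\ge j}h_lr_l$. The preceding bound, the definition of $S$ and the identity $r_l=2^{j-l}r_j$ give

$$\frac{s_*}{96}\le h\le\frac{\epsilon}{12},\qquad C_j\le\frac{b_jr_j}2\quad(j\in S). \tag{14}$$

*Step 2: Fading the perturbations with age.* Define

$$h_j(k):=\min\Big\{h_j,\ \frac{(C_j-\rho(k))_+}{3r_j}\Big\}.$$

Then $h_j(0)=h_j$, and $3r_jh_j(k)$ is the length of $[C_{j+1},C_j]\cap[\rho(k),\infty)$. The intervals $[C_{j+1},C_j]$ have disjoint interiors, so

$$\sum_j3r_j\,|h_j(k)-h_j(l)|\le|\rho(k)-\rho(l)|\le\rho(|k-l|). \tag{15}$$

Suppose $k\in[N]$ and $h_j(k)>0$. Then $j\in S$, and $\rho(k)/r_j<b_j/2$ by (14). Taking $m=k$ in (9) shows that $k<2\Lambda w_j/(b_js_*)$. Consequently,

$$\sum_{k=1}^N\sum_j\frac{h_j(k)^2}{w_j}\le\sum_{j\in S}\frac{2\Lambda w_j}{b_js_*}\cdot\frac{b_j^2}{576\,w_j}\le\frac\Lambda{288}. \tag{16}$$

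*Step 3: The environments.* For $y\in[K]$, define $\mathbb Q^y_k$ as the following mixture.

- With probability $2\epsilon$, draw $t$ uniformly from $(0,2r_0]$ and return $t(\omega_1,\dots,\omega_K)$. Given $t\in(r_j,2r_j]$, the signs $\omega_i\in\{-1,1\}$ are independent. They are fair for $i\ne y$, and $\Pr(\omega_y=1\mid t)=1/2-h_j(k)/w_j$.
- With probability $h/2$, return $(1,\dots,1)$.
- Otherwise, return $-(1,\dots,1)/M$.

The layer $t\in(r_j,2r_j]$ has total probability $w_j$. To couple $\mathbb Q^y_k$ with $\mathbb Q^y_l$, it suffices to flip $\omega_y$ in this layer with conditional probability $|h_j(k)-h_j(l)|/w_j$. A flip moves the point by $2t$, whose mean over the layer is $3r_j$. By (15), each environment is admissible.

We have $\tau_{e_i}(u)=(-u_i)_+$. The first mixture component contributes a density of at most $2\epsilon/(2r_0)=M$ to each coordinate on the negative axis. The last component is at distance $1/M$ from each unsafe set, and the inequality in Assumption 1 is automatic for $r\ge1/M$. So Assumption 1 holds.

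In environment $y$,

$$v(e_y)=\epsilon-h/2\le\epsilon-s_*/192,\qquad v(e_i)=\epsilon+h/2>\epsilon\quad(i\ne y).$$

A method with slack $s_*/192$ must therefore return exactly $\{e_y\}$ with probability at least $1-\delta$.

*Step 4: Indistinguishability.* Let $P^y$ be the joint law of the data in environment $y$. For $y\ne1$, the constructions of $\mathbb Q^y_k$ and $\mathbb Q^1_k$ differ only in the laws of $\omega_y$ and $\omega_1$. In layer $j$, with $a=h_j(k)/w_j\le1/24$, their conditional relative entropy is

$$\mathrm{kl}(\tfrac12-a,\tfrac12)+\mathrm{kl}(\tfrac12,\tfrac12-a)=a\ln\frac{1+2a}{1-2a}\le5a^2.$$

Weighting by $w_j$, summing over layers and ages, and applying (16) gives

$$\mathrm{KL}(P^y\|P^1)\le5\Lambda/288<\Lambda/8.$$

If the method existed, some $y\ne1$ would satisfy

$$P^1\big(\widehat{\mathcal X}=\{e_y\}\big)\le\frac{\delta}{K-1}\le4e^{-\Lambda}\le e^{-\Lambda/2}.$$

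The same event has probability at least $3/4$ under $P^y$. Then (2) gives $\mathrm{KL}(P^y\|P^1)\ge3\Lambda/8-\ln2\ge\Lambda/8$, a contradiction. An independent random seed leaves the relative entropy unchanged, so randomized methods are covered as well. ∎

### D. Lipschitz Continuous $g$

Infinite decision sets can be handled by covering, as in [1], [2]. Suppose that $\mathcal X$ has $\ell_\infty$-diameter at most $D$, and that $|g(x,u)-g(y,u)|\le L\|x-y\|_\infty$ for all $x,y\in\mathcal X$ and $u\in\Xi$. Given $\gamma>0$, partition $\mathcal X$ into at most $\lceil LD/\gamma\rceil^n$ cells of diameter at most $\gamma/L$, and pick a representative in each. Apply the approximation of Section III-A to the representatives, using the constraint function $g+\gamma$. Let $\widehat{\mathcal X}^\phi_{\alpha,\gamma}$ be the union of the cells whose representatives are accepted.

**Corollary 2.** *In every admissible environment,*

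$$\Pr\big(\widehat{\mathcal X}^\phi_{\alpha,\gamma}\nsubseteq\mathcal X_\epsilon\big)\le\Big(\frac{LD}\gamma+1\Big)^ne^{-\lambda(\epsilon-\alpha-\theta)}.$$

*Suppose further that the representatives satisfy Assumption 1 for $g+\gamma$, and that the tuning of Theorem 4 is used with $K=\max\{2,\lceil LD/\gamma\rceil^n\}$. Then, with probability at least $1-\delta$,*

$$\big\{x\in\mathcal X\ \big|\ \Pr(g(x,\boldsymbol\zeta_0)+2\gamma>0)\le\epsilon-12s_*\big\}\subseteq\widehat{\mathcal X}^\phi_{\alpha,\gamma}\subseteq\mathcal X_\epsilon.$$

*Proof.* If $\bar x$ represents the cell of $x$, then

$$g(x,\cdot)\le g(\bar x,\cdot)+\gamma\le g(x,\cdot)+2\gamma.$$

The first inequality transfers feasibility from $\bar x$ to $x$. The second shows that the representative of any $x$ in the leftmost set has risk at most $\epsilon-12s_*$ for $g+\gamma$. Now apply Theorems 3 and 4 to the representatives. ∎

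## IV. Conclusion

Allowing signed sample contributions preserves a distribution-free feasibility guarantee under Wasserstein drift. It also removes a polynomial loss that the robust SAA shares with every monotone method. For finite decision sets, the minimax slack lies between $s_*/192$ and $12s_*$, and the multiscale SAA achieves the upper bound. Like an SAA with discarded constraints, its feasible set is generally nonconvex. Efficient optimization over that set and sharp numerical constants remain open.
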